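\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includefoot]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Super-resolution multi-reference alignment:\\ a short proof without computer verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a signal in $\R^M$ from noisy, circularly shifted copies, each sampled at only $L$ points. Bendory, Jaffe, Leeb, Sharon and Singer showed that $L\approx\sqrt{6M}$ samples suffice once the first three moments can be estimated. Their proof rests on an algebro-geometric criterion that was checked by computer for each $L\le192$. We give a short proof by hand. It attains exactly the same threshold and works for every $L$, so it also confirms their conjecture for larger $L$. The idea is to place the sub-signals at critical points of a cubic polynomial whose critical points are all known.
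\end{abstract}

\section{Introduction}

\paragraph{Model.}
Let $M=KL$. We are given $N$ independent observations
\begin{equation}\label{eq:model}
y=PR_sx+\varepsilon,\qquad s\sim\mathrm{Uniform}(\Z_M),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),
\end{equation}
of an unknown $x\in\R^M$. Here $R_s$ is the circular shift by $s$, the operator $P$ keeps every $K$-th entry, and $\sigma$ is known. The dimensions are fixed, while $N$ and $\sigma$ may grow.

\paragraph{Super-resolution.}
The main theorem of Bendory, Jaffe, Leeb, Sharon and Singer \cite[Theorems~1.1 and~3.2]{BJLSS} concerns the regime $N/\sigma^6\to\infty$. It says that the data narrow $x$ down to a finite set, from which almost any Gaussian prior selects a single signal. It is proved for $L\le192$ and
\begin{equation}\label{eq:P}
K<\mathcal P(L):=\frac{L+3+\lfloor L/2\rfloor+\lceil(L-1)(L-2)/6\rceil}{L+1}.
\end{equation}
The hard step is to show that three moments determine the finite set \cite[Proposition~3.4]{BJLSS}. That step is verified by computer, one length at a time.

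\paragraph{Main contributions.}
We replace the computation, and the theory that justifies it, by two lemmas of about a page each. The restriction on $L$ then disappears, which proves \cite[Conjectures~3.3 and~3.5]{BJLSS}. The result is stated informally below and precisely in Theorem~\ref{thm:main}.

\begin{thm}[informal]
Let $K<\mathcal P(L)$, or simply $L\ge\sqrt{6M}$, and draw $x$ from almost any Gaussian prior. As $\sigma\to\infty$ with $N/\sigma^6\to\infty$, the maximizers of the likelihood approach a finite set containing $x$, and the posterior has a single maximizer.
\end{thm}

\paragraph{Critical points of a cubic.}
The signal $x$ splits into $K$ sub-signals of length $L$. Suppose that $x$ is generic and that a shift-invariant cubic polynomial is critical at all of them. Then it is also critical at the sub-signals of any other signal with the same three moments. We use cubics close to
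\begin{equation}\label{eq:f0}
f_0(a)=\sum_{n\in\Z_L}\Big(\frac{a[n]^2}{2}-\frac{a[n]^3}{3}\Big),
\end{equation}
whose critical points are the binary vectors. The possible competitors of $x$ thus come from a finite list, and counting ones rules them out (Lemma~\ref{lem:global}). To know that this construction reaches generic signals, we need one Jacobian to have full rank. We check this near binary vectors with at most two ones, where the linear equations can be solved one or two at a time (Lemma~\ref{lem:regular}).

\paragraph{Remark on notation.}
Entries of vectors in $\C^L$ are indexed modulo $L$, and $\delta_n$ is the $n$-th standard basis vector. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. A generic property on $\C^M$ holds almost everywhere on $\R^M$.

\section{Background on heterogeneous alignment and identifiability}

Recovering $K$ signals from a mixture of their noisy shifts is known as heterogeneous multi-reference alignment (MRA). Perry et al.~\cite{PWBRS} gave an algorithm that uses the fifth moment. With three moments, a parameter count limits $K$ to about $L/6$ \cite{BBLS,BBKNPW}, and random Gaussian signals can be recovered efficiently for $K\le\sqrt L/\mathrm{polylog}(L)$ \cite{Wein}. Bandeira et al.~\cite{BBKNPW} conjectured that generic signals are identifiable up to the counting bound, and gave a Hessian test that certifies a given pair $(K,L)$. This is the test used in \cite{BJLSS}. We know of no earlier proof for the range \eqref{eq:P} that avoids computation.

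One ingredient of our argument is classical: two preimages of a generic point in the image of a polynomial map give the same tangent space. This goes back to Terracini. It underlies the identifiability criteria for tensors in \cite{CO,COV} and Connelly's stress criterion for global rigidity \cite{Connelly}. Casarotti and Mella \cite{CM} and Massarenti and Mella \cite{MM} derive uniqueness from Jacobian rank for general secant varieties. Their criteria need full rank for $K+1$ summands with free weights. Lemma~\ref{lem:global} plays a similar role for $K$ summands with equal weights. Lemma~\ref{lem:regular} is a shift-invariant relative of the Alexander--Hirschowitz theorem for cubics \cite{BO}.

None of these results is assumed below. From algebraic geometry we use two textbook facts.
\begin{itemize}
\item (Chevalley.) Project to $\C^M$ a set defined by finitely many polynomial equations and inequations. The projection either lies in a proper subvariety or contains a nonempty Zariski open set.
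\item The smooth points of an irreducible variety $Z$ form a nonempty Zariski open subset, on which the tangent space has dimension $\dim Z$.
\end{itemize}

\section{Analysis}

Write $x=(x_0,\dots,x_{K-1})$, where $x_k[\ell]=x[k+K\ell]$ are the \emph{sub-signals}. Let $G$ be the finite group that permutes the sub-signals and shifts each of them separately; it is called $G_{\Pi,L}$ in \cite{BJLSS}. We work in the range
\begin{equation}\label{eq:range}
L\ge6K-5\qquad\text{or}\qquad(L,K)\in\{(6,2),(12,3)\}.
\end{equation}

This range contains \eqref{eq:P}. Indeed, the numerator of $\mathcal P(L)$ is an integer not exceeding $(L^2+6L+24)/6$. So if \eqref{eq:P} holds and $L\le6K-6$, then
\[
(L+6)(L+1)\le6K(L+1)\le L^2+6L+18,
\]
whence $L\le12$. Now $\mathcal P(L)=2$ for $L\le5$, $\mathcal P(L)<3$ for $6\le L\le11$, and $\mathcal P(12)=40/13$. This leaves only the two listed pairs.

\begin{thm}\label{thm:main}
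Assume \eqref{eq:range}; in particular, any pair with $K<\mathcal P(L)$ is allowed. Let $N\to\infty$, with noise levels $\sigma=\sigma_N$ such that $N/\sigma^6\to\infty$. For almost every positive-definite $\Sigma$, and almost surely for $x\sim\mathcal N(0,\Sigma)$, the following hold.
\begin{enumerate}
\item[(a)] The signals whose observations have the same first three moments as those of $x$ are exactly the elements of $Gx$. They are also exactly the maximizers of the expected log-likelihood. Among them a single signal $x^\star$, independent of the data, maximizes the posterior.
\item[(b)] The first three empirical moments yield estimates that converge to $Gx$ and to $x^\star$ in probability, and almost surely if $\sigma$ is fixed.
\item[(c)] Let $\sigma$ be fixed or tend to infinity. Then the set of maximizers of $p(y_1,\dots,y_N\mid\cdot\,)$ converges to $Gx$ in probability. With probability tending to one, $p(\,\cdot\mid y_1,\dots,y_N)$ has exactly one maximizer in $\R^M$, and this maximizer converges to $x^\star$ in probability.
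\end{enumerate}
\end{thm}

For $L\le192$, parts (a) and (b) are what the argument of \cite{BJLSS} establishes. As there, $x^\star$ belongs to $Gx$ but need not equal $x$. Section~\ref{sec:reduction} introduces the moment map, Section~\ref{sec:orbit} identifies the orbit, and Section~\ref{sec:prior} brings in the prior. The first and last of these steps follow \cite{BJLSS}. Part (c) is a supplement about the exact finite-sample maximizers, and is deduced from (a) in Appendix~\ref{app:exact}.

\subsection{Reduction to a polynomial map}\label{sec:reduction}

The vector $PR_sx$ is a uniformly random shift of a uniformly random sub-signal. Hence the likelihood is constant on $G$-orbits.

Let $W$ be the space of shift-invariant complex polynomials of degree at most three on $\C^L$. Define
\[
\Phi:\C^M\to W^*,\qquad \Phi(x)(g)=\sum_{k=0}^{K-1}g(x_k).
\]
In coordinates, $\Phi(x)$ lists the first three auto-correlations, summed over the sub-signals. If $g$ has degree at most three, then $(g-\frac{\sigma^2}2\Delta g)(a+\varepsilon)$ has mean $g(a)$. So knowing the first three moments of $y$ is equivalent to knowing $\Phi(x)$. Moreover,
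\begin{equation}\label{eq:est}
\widehat\Phi(g)=\frac KN\sum_{i=1}^N\Big(g-\frac{\sigma^2}2\Delta g\Big)(y_i)
\end{equation}
is an unbiased estimate of $\Phi(x)(g)$ with variance $O((1+\sigma^6)/N)$.

Call $x$ \emph{regular} if the differential $d\Phi(x)$ is injective. Equivalently, its transpose
\[
W\to\C^M,\qquad g\mapsto(\nabla g(x_0),\dots,\nabla g(x_{K-1})),
\]
is surjective.

\subsection{Recovering the orbit $Gx$}\label{sec:orbit}

\subsubsection{Cubics near $f_0$}

The cubic \eqref{eq:f0} has partial derivatives $a[n]-a[n]^2$. Its critical points are the vectors $b\in\{0,1\}^L$, where its Hessian $\mathrm{diag}(1-2b[n])$ is invertible. By the implicit function theorem, every $f$ in a small open ball $B\subset W$ about $f_0$ has a unique critical point $\xi_b(f)$ near $b$. This point is holomorphic in $f$, and its derivative in the direction $g\in W$ is
\begin{equation}\label{eq:velocity}
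-\nabla^2f(\xi_b)^{-1}\,\nabla g(\xi_b).
\end{equation}
By uniqueness, shifting $b$ shifts $\xi_b(f)$.

If $B$ is small enough, \emph{$f$ has no other critical points in $\C^L$}. Indeed, a critical point satisfies $|a[n]-a[n]^2|\le\eta(1+\|a\|_\infty^2)$ for all $n$, where $\eta$ tends to zero with the radius of $B$. Applied to the largest entry, this bounds $\|a\|_\infty$. It then forces every entry to be close to $0$ or $1$.

For a tuple $\mathbf b=(b_0,\dots,b_{K-1})$ of binary vectors, put
\[
X_{\mathbf b}(f)=(\xi_{b_0}(f),\dots,\xi_{b_{K-1}}(f))\in\C^M.
\]

\subsubsection{From full rank to uniqueness}

\begin{lemma}\label{lem:global}
Suppose that $b_0=\delta_0$ and that $X_{\mathbf b}(f)$ is regular for some $f\in B$. Then $\Phi^{-1}(\Phi(x))=Gx$ for generic $x\in\C^M$.
\end{lemma}

\begin{proof}
Call $x'$ a \emph{competitor} of $x$ if $\Phi(x')=\Phi(x)$ and no sub-signal of $x'$ is a shift of $x_0$. It suffices to show that a generic $x$ has no competitor. For then, by symmetry, every $x'$ in the fiber of a generic $x$ contains a shift of each $x_k$. Generically no two $x_k$ are shifts of each other, so $x'\in Gx$.

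Suppose the contrary. By Chevalley's theorem, every $x$ in some nonempty Zariski open set $U$ has a competitor $x'$. Let $Z$ be the Zariski closure of $\Phi(\C^M)$; it is irreducible, of dimension at most $M$. Shrink $U$ so that every $x\in U$ is regular and $\Phi(x)$ is a smooth point of $Z$. Then
\[
\operatorname{im}d\Phi(x')\subseteq T_{\Phi(x)}Z=\operatorname{im}d\Phi(x).
\]
Taking annihilators in $W$, we see that any $f\in W$ that is critical at all $x_k$ is critical at all $x'_k$.

By \eqref{eq:velocity}, the map $X_{\mathbf b}:B\to\C^M$ has surjective differential wherever $X_{\mathbf b}(f)$ is regular. Its image therefore contains a ball, and $X_{\mathbf b}^{-1}(U)$ is a nonempty open subset of $B$. For $f$ in this subset, the competitor of $X_{\mathbf b}(f)$ consists of critical points of $f$. It thus equals $X_{\mathbf c}(f)$ for some binary tuple $\mathbf c$ in which no $c_k$ is a shift of $\delta_0$. There are finitely many such tuples, and finitely many proper analytic subsets of $B$ cannot cover an open set. So one such $\mathbf c$ satisfies
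\begin{equation}\label{eq:identity}
\sum_kg(\xi_{b_k}(f))=\sum_kg(\xi_{c_k}(f))\qquad\text{for all }f\in B,\ g\in W.
\end{equation}

We test \eqref{eq:identity} on a family that can be solved explicitly. Define $S,Q\in W$ by
\[
S(a)=\sum_n(2a[n]-1),\qquad Q(a)=\frac1L\sum_n(2a[n]-1)^2,
\]
and take $f=f_0+tS^3/24$ with $t$ small. The critical points of $f$ solve $(2a[n]-1)^2=1+tS(a)^2$. Hence, with $w=S(b)$,
\[
2\xi_b(f)-\one=\frac{2b-\one}{\sqrt{1-tw^2}},\qquad
S(\xi_b(f))=\frac w{\sqrt{1-tw^2}},\qquad
Q(\xi_b(f))=\frac1{1-tw^2}.
\]
Expand \eqref{eq:identity} in powers of $t$. The choice $g=S$ shows that the lists $(S(b_k))_k$ and $(S(c_k))_k$ have the same odd power sums, and $g=Q$ gives the even ones. So the lists agree up to order. In particular $S(c_k)=S(\delta_0)$ for some $k$. This $c_k$ has exactly one nonzero entry, so it is a shift of $\delta_0$, a contradiction.
\end{proof}

\subsubsection{A configuration of full rank}

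\begin{lemma}\label{lem:regular}
Under \eqref{eq:range}, there are $\mathbf b$ with $b_0=\delta_0$ and $f\in B$ such that $X_{\mathbf b}(f)$ is regular.
\end{lemma}

\begin{proof}
Put $m=K-1$ and assume $L\ge6m+1$. The two remaining pairs are treated in the same way in Appendix~\ref{app:small}. In $\Z_L$, let
\[
D_+=\{m+1,\dots,2m\},\qquad D=D_+\cup(-D_+).
\]
We use two properties of $D$.
\begin{enumerate}
\item[(i)] If $u,v\in D$, then $u-v\notin D$. Indeed, a sum of three of the integers $\pm(m+1),\dots,\pm2m$ is nonzero and has absolute value at most $6m<L$.
\item[(ii)] The sets $D-m$, $D$ and $D+m=-(D-m)$ are pairwise disjoint and omit $0$. Indeed, they partition $\{\pm1,\dots,\pm3m\}$. Note that $m\in D-m$.
\end{enumerate}
Label the $K$ sub-signals by $\{0\}\cup D_+$, and take
\[
b_0=\delta_0,\qquad b_u=\delta_0+\delta_u\quad(u\in D_+).
\]
(If $m=0$, then $D$ is empty and only Step~4 below is needed.) To treat the two nonzero entries of $b_u$ alike, we extend any family of vectors $(h_u)_{u\in D_+}$ to $D$ by the rule
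\[
h_{-u}[n]=h_u[n+u].
\]
The rule then holds for all $u\in D$.

For a three-element set $T\subset\Z_L$, let $g_T(a)=\sum_s\prod_{i\in T}a[i+s]$. Choose real numbers $(\lambda_u)_{u\in D}$ that are algebraically independent over $\mathbb Q$, and set
\[
f_t=f_0-t\sum_{u\in D}\lambda_u\,g_{\{0,m,u\}}.
\]
By (ii), the only pair in $\{0,m,u\}$ with difference in $D$ is $\{0,u\}$. So \eqref{eq:velocity} gives $\xi_{b_u}(f_t)=b_u+tz_u+O(t^2)$, where $z_0=0$ and
\[
z_u=\lambda_u\delta_m+\lambda_{-u}\delta_{u+m}.
\]
The last formula remains valid for all $u\in D$.

Suppose that $X_{\mathbf b}(f_t)$ is not regular for any small $t\neq0$. Choose unit vectors in the kernels of the differentials, and let $h=(h_u)\ne0$ be a limit point of them as $t\to0$. Passing to the limit in the kernel equations, in the second case after dividing by $t$, we get
\begin{align}
\sum_{u\in\{0\}\cup D_+}\nabla g(b_u)^Th_u&=0&&\text{for all }g\in W,\label{eq:A}\\
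\sum_{u\in D_+}z_u^T\,\nabla^2g(b_u)\,h_u&=0&&\text{for all $g\in W$ critical at $b_0$ and at every $b_u$.}\label{eq:B}
\end{align}
We show that these equations force $h=0$.

\medskip\noindent\emph{Step 1: triples with a difference in $D$.}
Take $g=g_T$ in \eqref{eq:A}. Each pair $\{i,j\}\subset T$ with $j-i\in D$ contributes $h_{j-i}[l-i]$, where $l$ is the third point of $T$. For $T=\{0,u,n\}$, with $u\in D$ and $n\ne0,u$, this reads
\begin{equation}\label{eq:long}
h_u[n]+\one_{n\in D}\,h_n[u]+\one_{n-u\in D}\,h_{n-u}[-u]=0.
\end{equation}
So $h_u$ is supported on $D\cup(D+u)$. By (i), we also get $h_u[v]=-h_v[u]$ for distinct $u,v\in D$.

\medskip\noindent\emph{Step 2: triples with no difference in $D$.}
Let $T=\{m,u,v\}$ with $u,v\in D$ distinct. By (i) and (ii), $T$ has no difference in $D$, so \eqref{eq:B} applies to $g_T$. It gives
\[
\sum_{w\in D}\ \sum_{(i,j,l)}z_w[j-i]\,h_w[l-i]=0,
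\]
where $(i,j,l)$ runs over the orderings of $T$. In a nonzero term $l-i\in D+w$, by Step~1, and $j-i$ is either $w+m$ or $m$.
\begin{itemize}
\item If $j-i=w+m$, then $i-j$ and $l-j$ both lie in $D-m$. This forces $j=m$, since otherwise one of them is $m-j\in D+m$. Then $w=-i$ and the term equals $\lambda_ih_i[l]$. The two such terms add up to $(\lambda_u-\lambda_v)h_u[v]$.
\item If $j-i=m$, then $(i,j)=(m,2m)$ by (ii).
\end{itemize}
Consequently $h_u[v]=0$ whenever $2m\notin\{u,v\}$.

Now let $u=2m$. The terms of the second kind are $\lambda_wh_w[v-m]=\lambda_wh_{-w}[v-m-w]$. By what was just shown, such a term vanishes unless $-w$ and $v-m-w$ both lie in $D$ and one of them is $2m$. The case $-w=2m$ would give $v+m\in D$, contrary to (ii). This leaves $-w=v':=3m-v$, and so
\[
(\lambda_{2m}-\lambda_v)\,h_{2m}[v]=\one_{v'\in D}\,\lambda_{-v'}\,h_{2m}[v'].
\]
If $v'\notin D$, then $h_{2m}[v]=0$. If $v'\in D$, then $v'\ne2m$, and the same equation holds with $v$ and $v'$ exchanged. Therefore
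\[
\big((\lambda_{2m}-\lambda_v)(\lambda_{2m}-\lambda_{v'})-\lambda_{-v}\lambda_{-v'}\big)\,h_{2m}[v]=0.
\]
The coefficient is a nonzero polynomial in $\lambda$, because the first product is not a monomial. So again $h_{2m}[v]=0$.

Thus $h_u[v]=0$ for all distinct $u,v\in D$. Since $h_u[v+u]=h_{-u}[v]$, each $h_u$ with $u\in D$ is supported on $\{0,u\}$.

\medskip\noindent\emph{Step 3: pairs.}
For $d\ne0$, let
\[
p_d(a)=\sum_na[n]\,a[n+d]\,(a[n]+a[n+d]-1).
\]
At a binary vector $b$, and for $n\neq n'$,
\begin{equation}\label{eq:pd}
\partial_np_d=2b[n]\,(b[n+d]+b[n-d]),\qquad
\partial_n\partial_{n'}p_d=(2b[n]+2b[n']-1)(\one_{n'=n+d}+\one_{n'=n-d}).
\end{equation}
So \eqref{eq:B} applies to $p_d$ when $d\notin D$, and gives $\sum_{w\in D}h_w[0]\,(z_w[d]+z_w[-d])=0$. For $d=u-m$ with $u\in D$, property (ii) turns this into
\[
\lambda_u\,h_{-u}[0]+\one_{u=2m}\sum_{w\in D}\lambda_w\,h_w[0]=0.
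\]
The equations with $u\ne2m$ give $h_w[0]=0$ for $w\ne-2m$. The last one then reads $(\lambda_{2m}+\lambda_{-2m})h_{-2m}[0]=0$. As $h_u[u]=h_{-u}[0]$, we conclude that $h_u=0$ for all $u\in D$.

\medskip\noindent\emph{Step 4: the remaining sub-signal.}
For each $d\in\Z_L$, equation \eqref{eq:A} with $g(a)=\sum_na[n]^2a[n+d]$ now gives $h_0[d]=0$. Hence $h=0$, a contradiction.
\end{proof}

Together, the two lemmas identify the orbit.

\begin{prop}\label{prop:orbit}
Under \eqref{eq:range}, $\Phi^{-1}(\Phi(x))=Gx$ for generic $x\in\C^M$, and hence for almost every $x\in\R^M$.
\end{prop}

\subsection{Selecting one high-resolution signal from the orbit}\label{sec:prior}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
The prior has a density, so Proposition~\ref{prop:orbit} applies to $x$ almost surely. This is the first claim of (a). By Gibbs' inequality, $x'$ maximizes the expected log-likelihood exactly when it gives $y$ the same law as $x$ does. This holds on $Gx$, and it implies $\Phi(x')=\Phi(x)$. The second claim follows.

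The likelihood is constant on $Gx$, so maximizing the posterior there means minimizing $(\pi x)^T\Sigma^{-1}(\pi x)$ over the permutation matrices $\pi\in G$. For almost every $\Sigma$, the diagonal entries of $\Sigma^{-1}$ are distinct. The matrices $\pi^T\Sigma^{-1}\pi$ then have distinct diagonals, and so define distinct quadratic forms. Two distinct quadratic forms agree only on a null set. Hence the minimizer $x^\star$ is almost surely unique, which proves (a).

For (b), the estimate \eqref{eq:est} converges to $\Phi(x)$ in probability, and almost surely if $\sigma$ is fixed. The map $\Phi$ is proper on $\R^M$, since $\|x\|^2$ is one of its coordinates. So we may choose $\hat x\in\R^M$ minimizing $\|\Phi(\hat x)-\widehat\Phi\|$, and then
\[
\|\Phi(\hat x)-\Phi(x)\|\le2\|\widehat\Phi-\Phi(x)\|\to0.
\]
By properness and (a), $G\hat x$ converges to $Gx$. Since $x^\star$ is a strict minimizer, the element of $G\hat x$ with the largest prior density converges to $x^\star$.
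\end{proof}

\section{Discussion}

\paragraph{The constant six.}
In \cite{BJLSS}, the constant six comes from counting the distinct entries of the bispectrum. In Lemma~\ref{lem:regular} it appears as a packing condition: the three sets $D-m$, $D$ and $D+m$, each of size $2(K-1)$, must fit disjointly in $\Z_L\setminus\{0\}$.

\paragraph{Algorithms and higher moments.}
The proof gives no efficient way to invert $\Phi$, so it does not bear on the conjectured computational barrier near $K=\sqrt L$ \cite{BBLS,BBKNPW}. We have also not addressed the conjecture of \cite{BJLSS} that moments of order $q>3$ allow $M$ of order $L^{q-1}$.

\appendix

\section{Proof of Lemma~\ref{lem:regular} for the two small pairs}\label{app:small}

Keep $D$ and $\mathbf b$ as before, and change only $f_t$. Equations \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:long} and \eqref{eq:pd} remain valid, as does Step~4. So it suffices to show that $h_u=0$ for $u\in D_+$.

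\paragraph{The pair $(L,K)=(6,2)$.}
Here $D_+=\{2\}$. Take $f_t=f_0-t\,g_{\{0,2,3\}}$, so that $z_2=\delta_3$. Equation \eqref{eq:long} gives $h_2[1]=h_2[3]=h_2[5]=3h_2[4]=0$. Equation \eqref{eq:B} for $p_3$ and $p_1$ then gives $h_2[0]=h_2[2]=0$.

\paragraph{The pair $(L,K)=(12,3)$.}
Here $D_+=\{3,4\}$. Take $f_t=f_0-t\,(g_{\{0,2,3\}}+2g_{\{0,4,6\}})$, so that $z_3=\delta_2$ and $z_4=2\delta_6$. Equation \eqref{eq:long}, together with \eqref{eq:A} for $p_3$ and $p_4$, gives
\begin{align*}
h_3&=\alpha_1\delta_4+\alpha_2(\delta_9-\delta_6)+\alpha_3\delta_7+\alpha_4\delta_8+\alpha_5\delta_{11}+\alpha_6(\delta_0-\delta_3),\\
h_4&=-\alpha_1\delta_3-\alpha_3\delta_9-\alpha_4\delta_7-\alpha_5\delta_1+\alpha_7(\delta_0-\delta_4)
\end{align*}
for some scalars $\alpha_j$. The left side of \eqref{eq:B} takes the following values.
\[
\begin{array}{c|c|c|c|c|c|c}
g_{\{0,1,2\}}&g_{\{0,1,7\}}&g_{\{0,2,7\}}&p_5&g_{\{0,1,6\}}&p_1&p_6\\\hline
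\alpha_1&\alpha_2&\alpha_3&2\alpha_5-\alpha_2-\alpha_3&-\alpha_4-2\alpha_5&2\alpha_4-\alpha_6&4\alpha_7-2\alpha_4
\end{array}
\]
Reading from left to right, all $\alpha_j$ vanish.\qed

\section{Proof of Theorem~\ref{thm:main}(c)}\label{app:exact}

This appendix is not needed for parts (a) and (b). The passage from moment identifiability to consistency of maximum likelihood is known in related settings \cite{APS,BBE}. We give a direct proof on the whole of $\R^M$.

Let $\gamma$ be the standard Gaussian density on $\R^L$. For $\theta\in\R^M$, let $\nu_\theta$ be the law of $PR_s\theta$ and put $q_\theta=\gamma*\nu_\theta$. The rescaled observations $Y_i=y_i/\sigma$ have density $q_\tau$, where $\tau=x/\sigma$. The log-likelihood ratio of the signal $\sigma\theta$ against $x$ is $\Lambda(\theta)=\sum_i\log(q_\theta/q_\tau)(Y_i)$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:claim}
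\sup\{\Lambda(\theta):\dist(\sigma\theta,Gx)\ge\eta\}\to-\infty\quad\text{in probability}.
\end{equation}

\paragraph{Distant parameters.}
We follow Wald \cite{Wald}. Let $\tau_\infty=\lim\tau$, which is $x/\sigma$ or $0$. Let each sub-signal of $\theta$ range over the one-point compactification of $\R^L$, where a sub-signal at infinity contributes zero to $q_\theta$. The function
\[
F(\theta,\tau,Y)=\log\frac{1+q_\theta(Y)/q_\tau(Y)}2
\]
is continuous, is $O(1+\|Y\|^2)$ for bounded $\tau$, and satisfies $\Lambda(\theta)\le2\sum_iF(\theta,\tau,Y_i)$.

We have $Y_i=PR_{s_i}\tau+\varepsilon_i/\sigma$, and the law of $(s_i,\varepsilon_i/\sigma)$ does not depend on $\sigma$. The uniform law of large numbers, for dominated continuous families on a compact parameter set, therefore applies in $(\theta,\tau)$. It shows that $N^{-1}\sum_iF$ converges, uniformly in $\theta$, to the continuous function $\int F(\theta,\tau_\infty,Y)\,q_{\tau_\infty}(Y)\,dY$.

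By Jensen's inequality, this limit is negative unless $q_\theta=q_{\tau_\infty}$. That equality forces $\theta\in G\tau_\infty$, by part (a) if $\sigma$ is fixed and by the second moment if $\tau_\infty=0$. So for each $r>0$, $\Lambda\to-\infty$ uniformly on $\{\dist(\theta,G\tau_\infty)\ge r\}$. This proves \eqref{eq:claim} for fixed $\sigma$.

\paragraph{Small parameters.}
Let $\sigma\to\infty$. It remains to treat $\|\theta\|\le r$ with $\dist(\sigma\theta,Gx)\ge\eta$, for some $r\in(0,1]$ of our choice. The positive constants $c,C$ below do not depend on $\theta$, $r$ or $N$. Put
\[
\mu=\nu_\theta-\nu_\tau,\qquad\rho=\max_{|\alpha|\le3}\Big|\int a^\alpha\,d\mu(a)\Big|.
\]
Part (a) and the properness of $\Phi$ give $\rho\ge c\sigma^{-3}$. If $\|\theta\|\ge2\|\tau\|$, the second moment also gives $\rho\ge c\|\theta\|^2$. Otherwise $\|\theta\|^4+\|\tau\|^4=O(\sigma^{-4})$. In both cases, for large $\sigma$,
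\begin{equation}\label{eq:fourth}
\int\|a\|^4\,d|\mu|(a)\le\|\theta\|^4+\|\tau\|^4\le Cr^2\rho.
\end{equation}

Write $\psi=q_\theta/q_\tau-1$. Since $\mu$ has total mass zero,
\[
\sum_i\psi(Y_i)=\sqrt N\int A\,d\mu,\qquad A(a)=\frac1{\sqrt N}\sum_i\Big(\frac{\gamma(Y_i-a)}{q_\tau(Y_i)}-1\Big).
\]
The function $A$ and each of its derivatives have mean zero and uniformly bounded variance on the unit ball, because $q_\tau(Y)\ge c\gamma(Y)e^{-\|Y\|}$ for large $\sigma$. By Sobolev's inequality, the $C^4$ norm of $A$ on that ball is $O_P(1)$. Taylor's formula and \eqref{eq:fourth} now give $|\sum_i\psi(Y_i)|\le O_P(1)\sqrt N\rho$, uniformly in $\theta$.

For $\|Y\|\le1$, Taylor's formula and \eqref{eq:fourth} also give
\[
\frac{q_\tau(Y)}{\gamma(Y)}\,\psi(Y)=\int e^{a^TY-\|a\|^2/2}\,d\mu(a)=\sum_{|\alpha|\le3}\frac{H_\alpha(Y)}{\alpha!}\int a^\alpha\,d\mu(a)+O(r^2\rho),
\]
where the $H_\alpha$ are the Hermite polynomials. They are linearly independent on the unit ball, so the matrix $N^{-1}\sum_{\|Y_i\|\le1}H_\alpha(Y_i)H_\beta(Y_i)$ has a positive-definite limit. Fix $r$ small enough. Then, with probability tending to one, $\sum_{\|Y_i\|\le1}\psi(Y_i)^2\ge cN\rho^2$ for all $\theta$ under consideration.

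Finally, $\log(1+\psi)\le\psi$ everywhere, and $\log(1+\psi)\le\psi-c\psi^2$ on the unit ball, where $\psi$ is bounded. Hence
\[
\Lambda(\theta)\le O_P(1)\sqrt N\rho-cN\rho^2.
\]
Since $\sqrt N\rho\ge c\sqrt{N/\sigma^6}\to\infty$, this proves \eqref{eq:claim}.

\paragraph{The maximizers.}
Maximizers of the likelihood have $\Lambda\ge0$, and maximizers of the posterior have $\Lambda\ge-\frac12x^T\Sigma^{-1}x$. By \eqref{eq:claim}, with probability tending to one both exist and lie within $\eta$ of $Gx$. The former make up a $G$-invariant set, which therefore converges to $Gx$. Each of the latter maximizes the prior on its own orbit, so they all converge to $x^\star$.

For uniqueness we use a standard convexity argument; see \cite{Cox} for related results. For fixed data, the function
\[
V(\Gamma)=\max_{x'\in\R^M}\Big\{\log p(y_1,\dots,y_N\mid x')-\tfrac12x'^T\Gamma x'\Big\}
\]
is finite and convex on positive-definite matrices, and so is differentiable almost everywhere. Every maximizer $x'$ gives a subgradient $-\frac12x'x'^T$. Thus, for almost every $\Gamma=\Sigma^{-1}$, all maximizers agree up to sign. By Fubini's theorem, for almost every $\Sigma$ this holds for all $N$ and Lebesgue-almost all data, hence almost surely. The maximizers converge to $x^\star\ne0$, so with probability tending to one only one sign occurs.\qed

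\end{document}
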